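\documentclass{article}
\usepackage{times,fullpage,parskip,booktabs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ent}{Ent}
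\DeclareMathOperator{\Lap}{Lap}

\title{The Geometry of Differentially-Private Bayes Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without privacy, data of intrinsic dimension $k$ with a Lipschitz regression function can be classified with excess error $O(n^{-1/(k+2)})$, whatever metric space it lies in. We show that under differential privacy (DP) the ambient space matters, and that in Banach lattices it matters in an all-or-nothing way. If the lattice has finite cotype, as $L_p$ does for $p<\infty$, then approximate DP attains the non-private rate up to logarithmic factors. Otherwise, as in $C[0,1]$, no private learner is noticeably better than a random guess in the worst case, at any sample size, even on two tiny well-separated clusters. The same impossibility holds in the uniformly convex Schatten classes $S_p$, $2<p<\infty$. For pure DP we give a characterization among all separable metric spaces: Bayes consistency at a rate that depends only on the geometry of the data is possible if and only if the space embeds uniformly into Hilbert space.
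\end{abstract}

\section{Introduction}

A private learner must predict well while revealing almost nothing about any one of its training examples. The standard form of the second demand is the following.

\begin{definition}[\cite{DMNS}]
A randomized algorithm $\alg$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\alg(S)\in F]\le e^\eps\Pr[\alg(S')\in F]+\delta$ for all events $F$, whenever $S'$ is obtained from $S$ by replacing one example. Privacy is \emph{pure} if $\delta=0$ and \emph{approximate} otherwise.
\end{definition}

In the PAC model this demand rules out even thresholds on the line \cite{ALMM}. Bousquet, Kaplan, Kontorovich, Mansour, Moran, Sadigurschi and Stemmer \cite{BKK} showed that the obstacle disappears once the sample size may depend on the distribution. They constructed private Bayes consistent learners for $\R^d$ and for doubling metric spaces. They asked which rates such learners can achieve, and whether pure privacy suffices in unbounded spaces.

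Their learners rely on the finite dimension of the \emph{space}. Non-private learners need no such assumption. Nearest neighbor methods are consistent in every separable metric space \cite{HKSW}, and their rates are governed by the covering numbers of the \emph{data} \cite{KP}. This is why one can classify curves, images or matrices that have few degrees of freedom. But these methods work by storing sample points, which a private learner cannot do. We ask in which spaces their guarantees can nevertheless be obtained privately.

\subsection{Making the setting explicit}

Let $(\X,\rho)$ be a separable metric space. A distribution $P$ on $\X\times\{0,1\}$ has marginal $\mu$, regression function $\eta(x)=\Pr[y=1\mid x]$ and Bayes error $L^*$. For a learner $\alg$ we write
\[
\ex_P(\alg,n)=\E_{S\sim P^n,\ h\leftarrow\alg(S)}[\err_P(h)]-L^*.
\]
The learner is Bayes consistent if $\ex_P(\alg,n)\to0$ for every $P$.

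Consistency alone does not tell spaces apart. Privately labeling the Voronoi cells of the first $\sqrt n$ points of a fixed dense sequence is always consistent (Appendix~\ref{sec:details}). The rate of this rule depends on how late the sequence comes near the data, so merely translating a distribution can make it arbitrarily harder. The next definition still covers all distributions, but lets the rate depend only on their shape.

\begin{definition}[Intrinsic consistency]
A distribution has \emph{profile} $K:(0,1]\to[1,\infty)$ if for every $t\in(0,1]$,
\begin{enumerate}
\item at most $K(t)$ balls of radius $t$ cover all but $t$ of the mass of $\mu$, and
\item some $K(t)$-Lipschitz function $g:\X\to[0,1]$ satisfies $\E_\mu|g-\eta|\le t$.
\end{enumerate}
A learner is \emph{intrinsically consistent} if, for every $K$, $\ex_P(\alg,n)\to0$ uniformly over the distributions with profile $K$.
\end{definition}

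Every distribution has a profile, so an intrinsically consistent learner is Bayes consistent. For rates we use the usual nonparametric family.

\begin{definition}[Intrinsic dimension]
Fix numbers $k>0$ and $K\ge5$. A distribution belongs to $\cP_{k,K}$ if the support of $\mu$ has diameter at most $K$ and is covered by at most $Kt^{-k}$ balls of radius $t$ for every $t\in(0,1]$, and $\eta$ is $K$-Lipschitz on this support. We put
\[
\cE_n(\eps,\delta)=\inf_{\alg\text{ is }(\eps,\delta)\text{-DP}}\ \sup_{P\in\cP_{k,K}}\ex_P(\alg,n).
\]
\end{definition}

The support is not known to the learner. A random guess shows that $\cE_n\le1/2$. Without privacy, every separable metric space has an intrinsically consistent learner, and admits the rate $O(n^{-1/(k+2)})$ on $\cP_{k,K}$ (Appendix~\ref{sec:details}). For integer $k$ this rate is optimal already on a $k$-dimensional cube \cite{Yang}.

\subsection{Our results}

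Our main theorem concerns Banach lattices, that is, Banach spaces with a lattice order for which $|x|\le|y|$ implies $\|x\|\le\|y\|$. They include $\ell_p$, $L_p$, the Orlicz and Lorentz spaces, $c_0$ and $C[0,1]$. We say that $\X$ \emph{contains} a normed space $E$ if some linear map $T:E\to\X$ satisfies $\|x\|\le\|Tx\|\le2\|x\|$. By the Maurey--Pisier theorem \cite{MP}, $\X$ has \emph{finite cotype} if and only if it fails to contain $\ell_\infty^d$ for some $d$. The reader may take this as the definition.

\begin{theorem}\label{thm:main}
Let $\X$ be a separable Banach lattice and let $\eps>0$.
\begin{enumerate}
\item Suppose that $\X$ has finite cotype, and let $\delta(n)=\exp(-2^{\sqrt{\log_2n}})$. Then $\X$ has an $(\eps,\delta(n))$-DP intrinsically consistent learner. Moreover, for a constant $C$ depending only on $\X$,
\[
\cE_n(\eps,\delta(n))=O\big(n^{-1/(k+2)}\log^Cn\big).
\]
\item Otherwise, $\cE_n(\eps,\delta)\ge\frac12-\sqrt{2n\delta}$ for all $n$ and $\delta$. In particular, no learner with $\delta=o(1/n)$ is intrinsically consistent.
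\end{enumerate}
\end{theorem}

Note that $\delta(n)$ decays faster than every power of $n$. Thus privacy either costs at most a polylogarithmic factor or makes the task impossible. The first part passes to subspaces, and so covers the Sobolev spaces $W^{m,p}$ with $p<\infty$. The second part holds however large $\eps$ is and however small $k$ is. Its hard distributions consist of two tiny clusters, one for each label, on which the nearest neighbor rule is perfect once it has seen both labels.

\subsubsection{Beyond lattices}

One might guess that finite cotype suffices in every Banach space. It does not. The Schatten class $S_p$ consists of the operators on $\ell_2$ whose singular values lie in $\ell_p$. For $2<p<\infty$ it is uniformly convex and has the same type and cotype as $\ell_p$.

\begin{theorem}\label{thm:lower}
Let $\X$ be a normed space that contains $\ell_\infty^d$ for all $d$, or let $\X=S_p$ with $2<p<\infty$. Then $\cE_n(\eps,\delta)\ge\frac12-\sqrt{2n\delta}$ for all $n,\eps,\delta$.
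\end{theorem}

This theorem includes the second part of Theorem~\ref{thm:main}.

\subsubsection{Pure privacy}

A map $f:\X\to\ell_2$ is a \emph{uniform embedding} if it is uniformly continuous and $\inf\{\|f(x)-f(y)\|:\rho(x,y)\ge R\}>0$ for every $R>0$.

\begin{theorem}\label{thm:pure}
Let $\X$ be a separable metric space and let $\eps>0$. Then $\X$ has an $(\eps,0)$-DP intrinsically consistent learner if and only if it embeds uniformly into $\ell_2$. If $\X$ is a normed space, then $\cE_n(\eps,0)=O(n^{-1/(k+2)}\log n)$ when it embeds, and $\cE_n(\eps,0)=1/2$ for every $n$ when it does not.
\end{theorem}

Doubling spaces, bounded or not, embed uniformly into $\ell_2$ \cite{Assouad}. So pure privacy suffices for classification in all the spaces considered in \cite{BKK}. On the other hand, $L_p$ embeds if and only if $p\le2$ \cite{AMM}. Up to logarithms, and for integer $k$, the minimax excess errors are therefore as follows.

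\begin{center}
\begin{tabular}{lccc}
\toprule
Space & no privacy & $(\eps,\delta(n))$-DP & $(\eps,0)$-DP\\
\midrule
$L_p$, $1\le p\le2$ & $n^{-1/(k+2)}$ & $n^{-1/(k+2)}$ & $n^{-1/(k+2)}$\\
$L_p$, $2<p<\infty$ & $n^{-1/(k+2)}$ & $n^{-1/(k+2)}$ & $1/2$\\
$C[0,1]$, $c_0$, and $S_p$ for $2<p<\infty$ & $n^{-1/(k+2)}$ & $1/2-o(1)$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

We do not characterize approximate privacy in general Banach or metric spaces; $S_p$ with $p<2$ is a natural next case. Our learners are also not computationally efficient, and we have not optimized constants or logarithms.

\paragraph{Techniques.}
The middle row shows that features chosen independently of the data cannot prove Theorem~\ref{thm:main}. Our learner discovers its features privately. Each sample point proposes coordinates on which it differs from its neighbors, and only popular coordinates are released. In high dimension one point can be the nearest neighbor of all the others, and so influence every proposal. We avoid this with neighbor weights whose sensitivity is $n^{o(1)}$ in every metric space. We then show that a program of nearly linear size can perform approximate nearest neighbor search using the released coordinates. For Theorem~\ref{thm:lower} we apply Poincar\'e and log-Sobolev inequalities to the square root of the learner's output distribution. For Theorem~\ref{thm:pure} we obtain an embedding by smoothing the learner's output along a Markov chain.

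\subsection{Related work}

Besides \cite{BKK}, the closest work is by Gy\"orfi, Kroll and Walk \cite{GKW}. They obtain locally private rates in general metric spaces, using prototypes that are drawn from $\mu$ and published without protection. Theorem~\ref{thm:lower} shows that without such public data there is in general no intrinsic rate, even with a trusted curator. Dimension-free private learning in Hilbert spaces by random features is well known \cite{BMS,Backurs}, and the positive half of Theorem~\ref{thm:pure} is of this kind. Pure privacy is tied to one-way communication \cite{FX}, and constant-size sketches of norms are tied to uniform embeddings \cite{AKR}. These results foreshadow Theorem~\ref{thm:pure} for normed spaces, but do not address general metrics or approximate privacy. Our proof of that theorem uses the duality method of \cite{LLR} and smoothing in the spirit of \cite{Ball}.

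Several other ingredients are borrowed. The densities in Section~\ref{sec:lattice} come from the work of Odell and Schlumprecht \cite{OS}. Shared randomness followed by a stability based histogram \cite{BNS} is used in \cite{GKM,Afzali}. Refining an approximate neighbor by re-centering at it is used in non-private search in $\ell_p$ \cite{BG,KPS}, and we use the sparse covers of \cite{AP}. Our lower bounds are relatives of fingerprinting arguments and the score attack \cite{BUV,SU,CWZ}.

\section{Preliminaries}

Balls are closed and vector spaces are real. The constants in our upper bounds may depend on $\X,\eps,k,K$.

\subsection{Preliminaries from differential privacy}

We use closure under post-processing, group privacy, and the Laplace mechanism \cite{DMNS}. We also use the exponential mechanism in the following form.

\begin{theorem}[\cite{MT,KLNRS}]\label{thm:exp}
For every finite set $\cH$ of at least two classifiers there is an $(\eps,0)$-DP learner whose expected error, under every $P$, is at most
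$\min_{h\in\cH}\err_P(h)+O\big(\sqrt{\log|\cH|/n}+\log|\cH|/(\eps n)\big)$.
\end{theorem}

Errors are at most $1$, so for fixed $\eps$ the second term can be absorbed into the first.

\subsection{Preliminaries from learning theory}\label{sec:learning}

\begin{lemma}\label{lem:plugin}
Let $g:\X\to[0,1]$ be $L$-Lipschitz, let $\pi:\X\to\X$ be measurable, and let $h(x)=\one[g(\pi(x))>1/2]$. For every $R>0$,
\[
\err_P(h)-L^*\le2\E_\mu|g-\eta|+2LR+2\mu\{x:\rho(x,\pi(x))>R\}.
\]
\end{lemma}
\begin{proof}
The left side is at most $2\E_\mu|\eta-g\circ\pi|$ by the plug-in bound \cite[Theorem 2.2]{DGL}. Now apply the triangle inequality.
\end{proof}

For $Z=(u_1,\dots,u_M,v_1,\dots,v_M)\in\X^{2M}$, let $P_Z$ be uniform on the examples $(u_i,1)$ and $(v_i,0)$. Then
\[
\err_{P_Z}(h)=\tfrac12-\tfrac12\adv_Z(h),\qquad\text{where}\quad\adv_Z(h)=\frac1M\sum_i\big(h(u_i)-h(v_i)\big).
\]
We call $Z$ \emph{$r$-clustered around $(x,y)$} if every $u_i$ is within $r$ of $x$ and every $v_i$ is within $r$ of $y$.

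\begin{lemma}\label{lem:clusters}
Let $r_M=\min\{1/8,(2M)^{-1/k}\}$. If $Z$ is $r_M$-clustered around a pair at distance in $[1/2,4]$, then $P_Z\in\cP_{k,K}$ and $L^*=0$.
\end{lemma}
\begin{proof}
The diameter is at most $5$, and points with different labels are at least $1/4$ apart. Two balls of radius $t$ cover the support if $t\ge r_M$, and $2M\le t^{-k}$ balls do so otherwise.
\end{proof}

\subsection{Preliminaries from Banach lattices}\label{sec:lattice}

\begin{theorem}[{\cite[Section 1.a and results 1.b.14, 1.d.8, 1.f.7, 1.f.12]{LT}}]\label{thm:rep}
After an equivalent renorming, a separable Banach lattice of finite cotype is a Banach lattice of integrable functions on a probability space $(\Omega,d\omega)$ with the following properties. It is a dense ideal of $L_1(\Omega)$ with continuous inclusion. Every bounded functional is given by integration against a function. For some integer $q\ge2$ and all $x,y$,
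\begin{equation}\label{eq:concave}
\|x\|^q+\|y\|^q\le\big\|(|x|^q+|y|^q)^{1/q}\big\|^q.
\end{equation}
\end{theorem}

Renorming changes only $K$ or the profile, so we work with this representation. For $v\ne0$, choose a functional $v^*\ge0$ of norm one with $v^*(|v|)=\|v\|$, and put
\[
p_v(\omega)=v^*(\omega)|v(\omega)|/\|v\|,\qquad dQ_v=p_v\,d\omega.
\]
Then $Q_v$ is a probability measure. In $L_p$ its density is $|v|^p/\|v\|^p$. We set $p_0=0$. By separability, $v^*$ can be chosen measurably in $v$, and we fix jointly measurable versions of $x(\omega)$ and $p_v(\omega)$. Identities such as $(x-y)(\omega)=x(\omega)-y(\omega)$ then hold almost everywhere for each fixed $x,y$, which is all we need.

\begin{lemma}\label{lem:lattice}
Let $u,v\in\X$ with $v\ne0$.
\begin{enumerate}
\item[(a)] $\int|u|/|v|\,dQ_v\le\|u\|/\|v\|$.
\item[(b)] $\|v\one_E\|^q\le Q_v(E)\|v\|^q$ for every measurable $E$.
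\item[(c)] $Q_v\{|u|\ge|v|/4\text{ and }p_u\le\theta p_v\}\le4\theta^{1/q}\|u\|/\|v\|$ for every $\theta>0$.
\item[(d)] If $0<\tau\le1$, $\|u\|\le(1+\tau)\|v\|$ and $Q_v\{|u-v|>\tau|v|\}\le\tau$, then $\|u-v\|\le6\tau^{1/q}\|v\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\|v\|=1$.

(a) The integral is at most $v^*(|u|)$.

(b) Apply \eqref{eq:concave} to $x=v(1-t\one_E)^{1/q}$ and $y=t^{1/q}v\one_E$. By (a), $\|x\|\ge1-(1-(1-t)^{1/q})Q_v(E)$. Hence $t\|v\one_E\|^q\le1-\|x\|^q\le tQ_v(E)+o(t)$. Let $t\to0$.

(c) Let $E$ be the set in question. We may assume $u\neq0$, and then $Q_u(E)\le\theta$. By (a), and by (b) applied to $u$, we get $Q_v(E)\le4\|u\one_E\|\le4\theta^{1/q}\|u\|$.

(d) Let $E=\{|u-v|\le\tau|v|\}$. By (a), $\|u\one_E\|\ge(1-\tau)^2\ge1-2\tau$. By \eqref{eq:concave},
\[
\|u\one_{E^c}\|^q\le\|u\|^q-\|u\one_E\|^q\le q2^{q-1}\cdot3\tau\le4^q\tau.
\]
Also $\|v\one_{E^c}\|\le\tau^{1/q}$ by (b), and $\|(u-v)\one_E\|\le\tau$. Add the three norms.
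\end{proof}

\section{Classification in Lattices of Finite Cotype}

In this section we prove the first part of Theorem~\ref{thm:main}. Set
\[
s=\lceil\sqrt{\log_2n}\,\rceil,\qquad\zeta=2^s,\qquad H=1+\ln n.
\]
Then $n^{1/s}\le\zeta=n^{o(1)}$, and $\zeta$ eventually exceeds every fixed power of $\log n$. We assume throughout that $n$ is large in terms of $q$ and $\eps$. On smaller samples the learner returns a constant classifier.

\subsection{Neighbor weights}

Let $B$ be a list of at most $n$ points in a metric space. Repeated points count as different entries. Put $\kappa_t(x,y)=1$ if $\rho(x,y)\le t$, and $\kappa_t(x,y)=(t/\rho(x,y))^s$ otherwise. For $x,z\in B$ define
\[
D_t(x)=\sum_{y\in B}\kappa_t(x,y),\qquad w(x,z)=\frac1{D_{\rho(x,z)}(x)}.
\]
So $w(x,z)$ is the reciprocal of a smoothed rank of $z$ among the neighbors of $x$.

\begin{lemma}\label{lem:weights}
The weights have the following properties.
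\begin{enumerate}
\item[(a)] Every row sum $\sum_zw(x,z)$ is at most $H$, and every column sum $\sum_xw(x,z)$ is at most $\zeta H$.
\item[(b)] Deleting one entry of $B$ changes the array $w$ by at most $4\zeta H^2$ in $\ell_1$ norm.
\item[(c)] For $x,y\in B$ with $\rho(x,y)>0$ there is a nonempty $B'\subseteq B$ such that every $z\in B'$ satisfies $\rho(x,z)\le\zeta\rho(x,y)$ and $\min\{w(x,z),w(y,z)\}\ge1/(\zeta^2H|B'|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $z$ is the $i$th closest entry to $x$, then $D_{\rho(x,z)}(x)\ge i$. If $x$ is the $i$th closest entry to $z$, then $i$ entries lie within $2\rho(x,z)$ of $x$, so $D_{\rho(x,z)}(x)\ge i2^{-s}$. Sum over $i$.

(b) The row and column of the deleted entry $y$ contribute at most $2\zeta H$. Consider any other pair $(x,z)$, and let $t=\rho(x,z)$ and $\kappa=\kappa_t(x,y)$. The quantity $D_t(x)$ drops by $\kappa\le1$ and stays at least $1$. So $w(x,z)$ changes by at most $2\kappa/D_t(x)^2$. Comparing term by term gives $D_t(x)\ge\kappa D_{\rho(x,y)}(x)$. The change is therefore at most $2w(x,y)w(x,z)$. By (a), these bounds sum to at most $2\zeta H^2$.

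(c) Let $\nu(t)$ be the number of entries within $t$ of $x$. Choose $t\ge\rho(x,y)$ maximizing $\nu(t)t^{-s}$, and let $B'$ consist of the entries within $t$ of $x$. Then $t\le n^{1/s}\rho(x,y)\le\zeta\rho(x,y)$. If $z\notin B'$ is the $i$th closest entry to $x$, then $i\ge2$, and maximality gives $\kappa_t(x,z)\le|B'|/i$. Hence $D_t(x)\le H|B'|$.

Next, $\kappa_{2t}(y,z)\le4^s\kappa_t(x,z)$ for every $z$. Indeed, either $\rho(x,z)\le2t$ and the right side exceeds $1$, or $\rho(y,z)\ge\rho(x,z)/2$. Thus $D_{2t}(y)\le\zeta^2H|B'|$. Finally, $z\in B'$ implies $\rho(x,z)\le t$ and $\rho(y,z)\le2t$, and $D_t$ is nondecreasing in $t$.
\end{proof}

\subsection{The algorithm and its privacy}

A \emph{feature} is a pair $(\omega,j)\in\Omega\times\Z$, consisting of a coordinate and a scale. It supports the $n^3$ \emph{queries}
\[
\text{``is }\dist\big(2^{-j}x(\omega)-i/n,\ n\Z\big)\le i'/n\text{?''},\qquad 0\le i<n^2,\quad1\le i'\le n.
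\]
A \emph{branching program} is a directed acyclic graph whose inner nodes ask a query about the test point $x$ and branch on the answer. Its two sinks output $0$ and $1$, and its size is the number of inner nodes. For $u\in\X$ and a list $B$, put
\[
\tilde p_u(\omega,j)=p_u(\omega)\,\one\big[2^j/n\le|u(\omega)|\le n2^j\big],\qquad
W_B=\sum_{x,z\in B}w(x,z)\,\tilde p_{x-z}.
\]
The norm of $\tilde p_u$ in $L_1(\Omega\times\Z)$ is at most $2\log_2n+1\le3H$.

\begin{algorithm}[ht]
\caption{Private lattice classifier}\label{alg:main}
\begin{algorithmic}[1]
\State Input: a sample of size $n$ and a size bound $1\le m\le n$.
\State Set $\Lambda=\zeta^{2q+3}$, $\Delta=\Lambda\zeta^2$, $b=\Delta\zeta^2$ and $n'=\lfloor n/(2b)\rfloor$.
\State Form $b$ disjoint blocks of $n'$ points from the first half of the sample.
\State Draw a Poisson process $\Pi$ on $\Omega\times\Z\times(0,\infty)$ with intensity $d\omega\otimes\text{counting}\otimes\text{Lebesgue}$.
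\State Each block $B$ votes for every $(\omega,j,T)\in\Pi$ with $T\le\Lambda W_B(\omega,j)$.
\State For every point of $\Pi$ that has a vote, add independent $\Lap(\Delta/\eps)$ noise to its vote count, and release its feature if the result exceeds $b/8$.
\State If more than $n^2$ features were released, discard them all.
\State Let $\cH$ be the set of branching programs of size at most $m$ over the released features.
\State Return the classifier that Theorem~\ref{thm:exp} selects from $\cH$ using the second half of the sample.
\end{algorithmic}
\end{algorithm}

Note that $n'=n^{1-o(1)}$ and $\log|\cH|=O(m\log n)$. By Lemma~\ref{lem:weights}(a), the expected total number of votes is at most $3\Lambda H^2n$. So the features are discarded with probability at most $n^{-1+o(1)}$.

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\eps,e^{-\zeta})$-DP.
\end{theorem}
\begin{proof}
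A replacement in the second half is handled by Theorem~\ref{thm:exp}. A replacement in the first half affects at most one block. By Lemma~\ref{lem:weights}(b), it changes $W_B$ by at most $2\cdot4\zeta H^2\cdot3H\le\zeta^2/8$ in $L_1$. The number of points of $\Pi$ whose count changes is thus Poisson with mean at most $\Delta/8$. It exceeds $\Delta$ with probability at most $(e/8)^\Delta\le e^{-\Delta}$.

Fix $\Pi$ for which at most $\Delta$ counts change. Each changes by one. On the points that have a vote under both inputs, we run an $(\eps,0)$-DP Laplace mechanism. At most $\Delta$ further points have one vote under one input and none under the other. The probability that any of them is released is at most $\Delta e^{-\eps(b/8-1)/\Delta}\le\Delta e^{-\eps\zeta^2/9}$. So the released set is $(\eps,\delta)$-DP with
\[
\delta=e^{-\Delta}+(1+e^\eps)\Delta e^{-\eps\zeta^2/9}\le e^{-\zeta}.
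\]
The remaining steps use the first half only through this set.
\end{proof}

\subsection{Utility}

\begin{theorem}\label{thm:utility}
Let $\cN\subset\X$ be a set of $N$ centers, $1\le N\le n$. Let $r>0$ and let $1\le\ell\le\lceil\log_2n\rceil$ be an integer. Put
\[
\tau=(360\ell)^{-q},\qquad\lambda=12H/\tau,\qquad J=\min\{N^2,\ \log_2(2+\diam(\cN)/r)\}.
\]
If $m\ge4\lambda^2JN^{1+1/\ell}$, then for every $P$ and every $L$-Lipschitz $g:\X\to[0,1]$, the excess error of Algorithm~\ref{alg:main} is at most
\[
2\E_\mu|g-\eta|+\frac{4Lr}{\tau^2}+2\mu\{x:\dist(x,\cN)>r\}+Nn^{-1+o(1)}+O\Big(\sqrt{\frac{m\log n}{n}}\Big).
\]
The $o(1)$ and $O(\cdot)$ terms depend only on $q$ and $\eps$.
\end{theorem}

The centers appear only in the analysis. Delete those whose $r$-ball has mass below $H/n'$. This uncovers mass at most $NH/n'=Nn^{-1+o(1)}$, and if no center remains then the bound is trivial. So we assume from now on that a block misses any given $r$-ball around a center with probability at most $e^{-H}\le1/n$. Note also that $1/\tau$ and $\lambda$ are at most polylogarithmic in $n$.

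Call an ordered pair of centers $(a,c)$ \emph{far} if $v=a-c$ satisfies $\|v\|\ge r/\tau^2$. For such a pair write $j_v(\omega)=\lfloor\log_2|v(\omega)|\rfloor$. We first show that most coordinates that witness $v$ attract many votes.

\begin{lemma}\label{lem:votes}
For every far pair there is a set $G_v\subseteq\Omega$ with $Q_v(G_v)\ge1-\tau$ such that for all $\omega\in G_v$,
\[
\Pr_{B\sim\mu^{n'}}\big[\Lambda W_B(\omega,j_v(\omega))\ge\lambda p_v(\omega)\big]\ge1/2.
\]
\end{lemma}
\begin{proof}
With probability at least $1-2/n$, the block contains a point $x$ within $r$ of $a$ and a point $y$ within $r$ of $c$. Then $0<\|x-y\|\le2\|v\|$. Take $B'$ from Lemma~\ref{lem:weights}(c) and fix $z\in B'$. Both vectors $u\in\{x-z,y-z\}$ have norm at most $4\zeta\|v\|$. By Markov's inequality and Lemma~\ref{lem:lattice}(a),(c), we have the following bounds under $Q_v$.
\begin{itemize}
\item The event $|x-y-v|>|v|/2$ has probability at most $4r/\|v\|\le4\tau^2$.
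\item The event that some $u$ has $|u|>n|v|/2$ has probability at most $16\zeta/n\le16/\zeta$.
\item The event that some $u$ has $|u|\ge|v|/4$ and $p_u\le\zeta^{-2q}p_v$ has probability at most $32/\zeta$.
\end{itemize}
Let $\beta=4\tau^2+48/\zeta$. Outside these events, one of the two vectors has $|v|/4\le|u|\le n|v|/2$, and it satisfies $\tilde p_u(\omega,j_v(\omega))\ge\zeta^{-2q}p_v(\omega)$. By Markov's inequality, for all $\omega$ outside a set of measure $2\beta$ this holds for at least half of the $z\in B'$. For such $\omega$,
\[
\Lambda W_B(\omega,j_v(\omega))\ge\frac{\Lambda\zeta^{-2q}}{2\zeta^2H}\,p_v(\omega)=\frac{\zeta}{2H}\,p_v(\omega)\ge\lambda p_v(\omega).
\]
So the desired inequality fails with probability at most $2\beta+2/n\le\tau/2$ over the pair $(B,\omega)$. One more application of Markov's inequality gives $G_v$.
\end{proof}

We now build a \emph{test} for each far pair $(a,c)$. Let $\Pi_{a,c}$ consist of the points $(\omega,j_v(\omega),T)$ of $\Pi$ with $\omega\in G_v$ and $T\le\lambda p_v(\omega)$. Their first coordinates form a Poisson process on $G_v$ with intensity $\lambda Q_v$. For each such point ask one query, with $i/n$ within $1/n$ of $2^{-j_v(\omega)}a(\omega)$ modulo $n$, and with $i'/n\in[3\tau,4\tau]$. The test \emph{accepts} $x$ if at most $2\tau\lambda$ of the answers are negative.

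\begin{lemma}\label{lem:test}
Fix $x\in\X$. With probability at least $1-n^{-2}$ over $\Pi$, the following hold for every far pair $(a,c)$.
\begin{enumerate}
\item[(a)] If $\|x-a\|\le r$, then the test accepts $x$.
\item[(b)] If $\|x-c\|\le(1+\tau)\|v\|$ and the test accepts $x$, then $\|x-a\|\le15\tau^{1/q}\|v\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Recall that $2^{j_v}\le|v|<2^{j_v+1}$ and $1/n\le\tau$. Hence the answer at $\omega$ is positive if $|x-a|\le\tau|v|$ there, and it is negative if $5\tau|v|<|x-a|\le n|v|/4$ there. The number of negative answers is a Poisson variable.

In case (a), Lemma~\ref{lem:lattice}(a) bounds its mean by $\lambda r/(\tau\|v\|)\le\tau\lambda$. So the test rejects with probability at most $e^{-\tau\lambda/3}\le n^{-4}$.

For (b), suppose that $\|x-c\|\le(1+\tau)\|v\|$ and $\|x-a\|>15\tau^{1/q}\|v\|\ge6(6\tau)^{1/q}\|v\|$. Lemma~\ref{lem:lattice}(d), with $u=x-c$ and $6\tau$ in place of $\tau$, gives $Q_v\{|x-a|>6\tau|v|\}>6\tau$. Since $\|x-a\|\le3\|v\|$, we also have $Q_v\{|x-a|>n|v|/4\}\le12/n\le\tau$. Restricting to $G_v$ loses another $\tau$, so the mean is at least $4\tau\lambda$. The test then accepts with probability at most $e^{-\tau\lambda/2}\le n^{-4}$. Take a union bound over at most $n^2$ pairs.
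\end{proof}

Using all $N^2$ tests would spoil the rate. The following lemma, whose proof we recall in Appendix~\ref{sec:details}, lets us use nearly linearly many.

\begin{lemma}[\cite{AP}]\label{lem:cover}
For every $t>0$ there is a family of subsets $C\subseteq\cN$, each of diameter at most $6\ell t$, such that $\sum_C|C|\le N^{1+1/\ell}$ and every ball of radius $t$ in $\cN$ is contained in some $C$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
We describe a procedure that maps $x$ to a center $\pi(x)$. Call $t=2^ir/\tau^2$, with $i\ge1$, a \emph{level} if the distance between some two centers lies in $(t/2,t]$. There are at most $J$ levels. For each level fix a family from Lemma~\ref{lem:cover}, and fix a reference point $c$ in each of its sets.

Start at an arbitrary center and process the levels in decreasing order. At level $t$, take a set $C$ that contains the $t$-ball around the current center, with reference point $c$. List the $a\in C$ for which $(a,c)$ is far, in decreasing order of $\|a-c\|$. Move to the first $a$ whose test accepts $x$, or to $c$ if there is none. Let $\pi(x)$ be the final center.

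Suppose that $x$ is within $r$ of a center $a^*$ and that the conclusions of Lemma~\ref{lem:test} hold. We claim that the current center is within $t$ of $a^*$ before level $t$, and within $t/2$ after it. The first statement holds at the top level. At later levels it follows from the second statement and the definition of a level. So assume the first statement, which gives $a^*\in C$.
\begin{itemize}
\item If no test accepts, then $a^*$ is not on the list, by part (a). Thus $\|a^*-c\|<r/\tau^2\le t/2$.
\item If we move to a listed $a$, then $\|a^*-c\|\le\|a-c\|$, because $a^*$ is either unlisted or has an accepting test. Hence $\|x-c\|\le\|a-c\|+r\le(1+\tau)\|a-c\|$. Part (b) gives $\|x-a\|\le15\tau^{1/q}\cdot6\ell t=t/4$, and so $\|a-a^*\|\le t/4+r\le t/2$.
\end{itemize}
This proves the claim. When no level is left, the distance to $a^*$ is at most $r/\tau^2$. Therefore $\|x-\pi(x)\|\le2r/\tau^2$. By Lemma~\ref{lem:plugin} and Fubini's theorem, the classifier $h=\one[g\circ\pi>1/2]$ has expected excess error at most
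\[
2\E_\mu|g-\eta|+4Lr/\tau^2+2\mu\{x:\dist(x,\cN)>r\}+2n^{-2}.
\]

It remains to show that $h\in\cH$ with high probability. Except with probability $n^2e^{-\lambda/3}$, every $\Pi_{a,c}$ has at most $2\lambda$ points. Given $\Pi$, the blocks vote for each such point independently with probability at least $1/2$, by Lemma~\ref{lem:votes}. The point therefore gets at least $b/4$ votes except with probability $e^{-b/8}$, and is then released except with probability $e^{-\eps\zeta^2/8}$. So with probability $1-n^{-1+o(1)}$ all the required features are released and kept. A test counts negative answers to at most $2\lambda$ queries, which takes at most $4\lambda^2$ nodes. The procedure has one test for each level, each set $C$ and each listed $a\in C$. Its size is thus at most $4\lambda^2JN^{1+1/\ell}\le m$. Theorem~\ref{thm:exp}, applied to the independent second half of the sample, completes the proof.
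\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
Privacy follows from Theorem~\ref{thm:privacy}, as $e^{-\zeta}\le\delta(n)$.

For intrinsic consistency, run the algorithm with $m=\lceil\sqrt n\rceil$ and take $\ell=1$, so that $\tau$ is a constant. Given a profile $K$ and $t\in(0,1]$, let $L=K(t)$ and $r=t\tau^2/L$. The profile supplies $g$ and a set of at most $K(r)$ centers. Since $J\le K(r)^2$, the condition on $m$ holds for large $n$. The excess error is at most $8t+o(1)$, uniformly over the distributions with this profile, and $t$ is arbitrary.

For $\cP_{k,K}$, take $r=n^{-1/(k+2)}$ and $\ell=\lceil\log_2n\rceil$. Let $g:\X\to[0,1]$ be a $K$-Lipschitz extension of $\eta$, and let $\cN$ be the centers of a smallest $r$-cover of the support. Then $N\le Kn^{k/(k+2)}$, $N^{1/\ell}\le2$ and $J=O(\log n)$. So we may take $m=O(n^{k/(k+2)}\log^{2q+3}n)$. Every term in Theorem~\ref{thm:utility} is then $O(r\log^{2q}n)$.
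\end{proof}

\section{Impossibility under Approximate Privacy}

We now prove Theorem~\ref{thm:lower}. Fix an $(\eps,\delta)$-DP learner $\alg$ on $n$ examples and an integer $M$. Let $E$ be $\ell_\infty^d$, or the space of $d\times d$ matrices with the Schatten $p$-norm. We view $E$ as a subset of $\X$, with distances stretched by a factor of at most $2$. In this section $o(1)$ refers to $d\to\infty$ with everything else fixed, and $|\cdot|$ is the Euclidean norm.

We will draw $Z\in E^{2M}$ at random, and round its entries to a finite set $Y$. The set is chosen so that, with probability $1-o(1)$, no entry moves by more than $r_M/4$. We suppress the rounding in the notation: $P_Z$ and $h(z)$ always refer to rounded points. Only the restriction of the output to $Y$ matters, so we may assume that $\alg$ has finitely many outputs $h$. Define a unit vector indexed by these outputs:
\[
\Phi(Z)_h=\Pr_{S\sim P_Z^n}[\alg(S)=h]^{1/2}.
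\]

\begin{lemma}\label{lem:variance}
If the entries of $Z$ are independent, then
$\E|\Phi(Z)-\E\Phi(Z)|^2\le V:=2n\delta+3e^{2\eps}n^2/(2M)$.
\end{lemma}
\begin{proof}
Fix an entry of $Z$ and let $\gamma=n/(2M)$. Let $U$ be the output distribution when the sample is drawn from the other $2M-1$ examples. It does not depend on the fixed entry. Split according to whether this entry is drawn zero times, once, or more often. Coordinatewise,
\[
\Phi^2=\alpha_0U+\alpha_1U_1+\alpha_2U_2,\qquad\text{where}\quad\alpha_1\le1-\alpha_0\le\gamma,\quad\alpha_2\le\gamma^2/2.
\]
Privacy gives $\sum_h(U_1-e^\eps U)_h^+\le\delta$. Put $U'=\alpha_0U+\alpha_1\min(U_1,e^\eps U)$. Each coordinate of $U'-U$ is at most $\gamma e^\eps U_h$ in absolute value, so $|\sqrt{U'}-\sqrt U|^2\le\gamma^2e^{2\eps}$. Also $U'\le\Phi^2$, so $|\Phi-\sqrt{U'}|^2\le\sum_h(\Phi^2-U')_h\le\gamma\delta+\gamma^2/2$. Hence
\[
|\Phi-\sqrt U|^2\le3e^{2\eps}\gamma^2+2\gamma\delta.
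\]
By the Efron--Stein inequality \cite{BLM}, the variance is at most the sum of these bounds over the $2M$ entries.
\end{proof}

For a vector-valued map $F$ we write $|\nabla F|^2=\sum_j|\partial_jF|^2$.

\begin{lemma}\label{lem:smooth}
Let $F$ be measurable with values in a Euclidean unit ball, and let $\bar F(\theta)=\E F(\theta+\sigma g_1,\dots,\theta+\sigma g_m)$, where the $g_i$ are independent standard Gaussian vectors. Then $|\nabla\bar F|^2\le m/\sigma^2$.
\end{lemma}
\begin{proof}
Differentiating the Gaussian density gives $\partial_j\bar F=(\sqrt m/\sigma)\,\E[F\xi_j]$, where $\xi_j=m^{-1/2}\sum_ig_{ij}$. The $\xi_j$ are orthonormal. Apply Bessel's inequality to each coordinate of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw a parameter $\theta$. Given $\theta$, the entries of $Z$ will be independent, with the $u_i$ sharing one law and the $v_i$ another. Put
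\[
\varphi(\theta)=\E[\Phi(Z)\mid\theta],\qquad a_h(\theta)=\E[h(u_1)-h(v_1)\mid\theta],\qquad\Gamma=\E\sum_h\varphi_h(\theta)^2a_h(\theta).
\]
Since $\sum_h|\Phi_h^2-\varphi_h^2|\le2|\Phi-\varphi|$, Lemma~\ref{lem:variance} shows that the expected advantage of $\alg$ satisfies
\[
\E\sum_h\Phi(Z)_h^2\adv_Z(h)\le\Gamma+2\sqrt V.
\]
We will arrange two properties.
\begin{enumerate}
\item[(i)] With probability $1-o(1)$, the unrounded $Z$ is $(r_M/4)$-clustered in $E$ around a pair at distance $1+o(1)$.
\item[(ii)] $\Gamma\le o(1)$.
\end{enumerate}
By Lemma~\ref{lem:clusters}, some $P_Z\in\cP_{k,K}$ then has excess error at least $1/2-\sqrt V-o(1)$. Letting $d\to\infty$ and then $M\to\infty$ proves the theorem.

\paragraph{The space $\ell_\infty^d$.}
Let $\theta=(\theta^+,\theta^-)\in\R^{2d}$ have independent $\Lap(1/\ln d)$ coordinates. Let $\sigma=(\ln d)^{-3/4}$, and draw $u_i\sim N(\theta^+,\sigma^2I)$ and $v_i\sim N(\theta^-,\sigma^2I)$. In probability, $\|\theta^+-\theta^-\|_\infty\to1$, while the noise has norm $O(\sigma\sqrt{\ln d})\to0$. This gives (i).

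A product of $\Lap(t)$ distributions satisfies $\E|F-\E F|^2\le4t^2\,\E|\nabla F|^2$ \cite{BL}. By Lemma~\ref{lem:smooth},
\[
\E|\varphi-\E\varphi|^2\le\frac{4M}{\sigma^2\ln^2d}=o(1).
\]
By symmetry, $\E a_h(\theta)=0$ for every $h$. Hence $\Gamma\le2\,\E|\varphi-\E\varphi|=o(1)$, which is (ii).

\paragraph{The Schatten norm.}
Let $\beta=r_M/28$ and $\sigma=\beta d^{-1/2-1/p}$. The parameter is $\theta=(c,x,y)$, with independent components. The matrix $c$ has independent $N(0,d^4)$ entries, and $x,y\sim N(0,I_d/d)$. Put
\[
u_i=c+\sigma G_i,\qquad v_i=c+(x+\beta x_i)(y+\beta y_i)^\top+\sigma G_i',
\]
where $G_i,G_i'$ are standard Gaussian matrices and $x_i,y_i\sim N(0,I_d/d)$, all independent. With probability $1-o(1)$, each Gaussian matrix has operator norm at most $3\sqrt d$, and hence Schatten norm at most $3d^{1/2+1/p}$, and each of the vectors has length $1+o(1)$. Then $Z$ is $7\beta$-clustered around $(c,c+xy^\top)$. This gives (i).

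For (ii), we first show that the output carries only a bounded amount of information about $(x,y)$. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:grad}
|\nabla_c\varphi|^2\le2M/\sigma^2,\qquad|\nabla_{x,y}\varphi|^2\le Md/\beta^2.
\end{equation}
Let $\xi=(x+\beta x_1)(y+\beta y_1)^\top$ and define
\[
\bar h(c)=\E h(c+\sigma G_1),\qquad\psi_h(c)=\big(\E_{x,y}\varphi_h^2\big)^{1/2},\qquad b_h(\theta)=\E_{x_1,y_1}|\bar h(c)-\bar h(c+\xi)|.
\]
Then $a_h\le b_h$ and $0\le b_h\le1$. Write $\Ent(F)=\E F\ln F-\E F\ln\E F$, with expectations over $(x,y)$ for fixed $c$. We use two standard inequalities \cite{BLM}. The first is $\E[FG]\le\Ent(F)+\E F\cdot\ln\E e^G$ for $F\ge0$. The second is the Gaussian log-Sobolev inequality $\Ent(F^2)\le(2/d)\,\E|\nabla F|^2$. For every $t\ge1$ we have $e^{tb_h}\le1+e^tb_h$, and so
\[
t\,\E_{x,y}[\varphi_h^2b_h]\le\frac2d\,\E_{x,y}|\nabla_{x,y}\varphi_h|^2+e^t\psi_h^2\,\E_{x,y}b_h.
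\]
Sum over $h$, average over $c$, and use \eqref{eq:grad}. This gives
\begin{equation}\label{eq:gamma}
\Gamma\le\frac{2M}{\beta^2t}+e^t\,\Gamma',\qquad\text{where}\quad\Gamma'=\E\sum_h\psi_h(c)^2\,|\bar h(c)-\bar h(c+\xi)|.
\end{equation}

In $\Gamma'$ the weights no longer depend on $\xi$, and we show next that a shift by $\xi$ goes unnoticed. Let $\Psi$ be either of the maps $c\mapsto(\psi_h(c))_h$ and $c\mapsto(\psi_h(c)\bar h(c))_h$. Both are smooth, because each $\psi_h$ is either positive everywhere or identically zero. We have $|\psi|\le1$. Cauchy--Schwarz and \eqref{eq:grad} give $|\nabla\psi|^2\le2M/\sigma^2$, and Lemma~\ref{lem:smooth} gives $|\nabla\bar h|\le1/\sigma$. So $|\nabla\Psi|^2\le6M/\sigma^2$ everywhere.

The entries of $\xi$ are centered and uncorrelated with variance at most $4/d^2$, and $\E|\xi|^3=O(1)$. Given $\xi$ and $z\in[0,1]$, the laws of $c$ and $c+z\xi$ are within $|\xi|/d^2$ in total variation. Therefore
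\[
\E|\Psi(c+\xi)-\Psi(c)|^2\le\int_0^1\E|\partial_\xi\Psi(c+z\xi)|^2dz
\le\E|\partial_\xi\Psi(c)|^2+\frac{6M}{\sigma^2}\cdot\frac{\E|\xi|^3}{d^2}
=O\Big(\frac M{\sigma^2d^2}\Big).
\]
This is $o(1)$, since $\sigma^2d^2=\beta^2d^{1-2/p}$ and $p>2$. Finally,
\[
\psi_h(c)\big(\bar h(c)-\bar h(c+\xi)\big)=\big[(\psi_h\bar h)(c)-(\psi_h\bar h)(c+\xi)\big]+\big[\psi_h(c+\xi)-\psi_h(c)\big]\bar h(c+\xi),
\]
so Cauchy--Schwarz gives $\Gamma'=o(1)$. As $t$ is arbitrary in \eqref{eq:gamma}, property (ii) follows.
\end{proof}

\section{Pure Privacy in General Metric Spaces}

We prove the two directions of Theorem~\ref{thm:pure} in turn.

\subsection{From an embedding to a learner}

Let $f:\X\to\ell_2$ be a uniform embedding. Following \cite{RL}, we use the random bit
\[
\chi(x)=\one\Big[\cos\Big(\Theta+\sum_i\gamma_if(x)_i\Big)\ge0\Big],
\]
where the $\gamma_i$ are independent standard Gaussians and $\Theta$ is uniform on $[0,2\pi]$. For each $x$ the series converges almost surely, and we set $\chi(x)=0$ where it does not. If $u=\|f(x)-f(y)\|$, then $\Pr[\chi(x)\ne\chi(y)]=\E\dist(u\gamma_1,2\pi\Z)/\pi$. This is a continuous function of $u$ that vanishes only at $0$ and tends to $1/2$ at infinity. So for every $R>0$ there are $r,\beta\in(0,1)$ such that it is at most $\beta$ when $\rho(x,y)\le r$, and at least $4\beta$ when $\rho(x,y)>R$.

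The learner draws $\ell=\lceil\ln^2n\rceil$ independent bits, which give each point a code in $\{0,1\}^\ell$. Let $\cH$ consist of the classifiers that store at most $m$ labeled codewords and predict by the nearest one in Hamming distance. Then $\log|\cH|=O(m\ell)$. The learner applies Theorem~\ref{thm:exp} to $\cH$, and is therefore $(\eps,0)$-DP.

Let $\cN$ be a set of at most $m$ centers, and let $\pi(x)$ be the center whose code is nearest to that of $x$. If $\dist(x,\cN)\le r$, then Hoeffding's inequality gives $\rho(x,\pi(x))\le R$ except with probability $me^{-2\beta^2\ell}$. By Lemma~\ref{lem:plugin}, for every $L$-Lipschitz $g$ the excess error is at most
\[
2\E_\mu|g-\eta|+2LR+2\mu\{x:\dist(x,\cN)>r\}+2me^{-2\beta^2\ell}+O\big(\sqrt{m\ell/n}\big).
\]
Take $m=\lceil\sqrt n\rceil$. Given a profile $K$ and $t\in(0,1]$, choose $L=K(t)$ and $R=t/L$, and decrease $r$ so that $r\le t$. The bound is then $6t+o(1)$, so the learner is intrinsically consistent.

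If $\X$ is normed, let $R=n^{-1/(k+2)}$ and use the embedding $x\mapsto f(x/R)$. Then $r/R$ and $\beta$ can be taken to be constants. With $m=\lceil Kr^{-k}\rceil$, the bound is $O(R\log n)$ on $\cP_{k,K}$.

\subsection{From a learner to an embedding}

\begin{lemma}\label{lem:embed}
Let $\alg$ be $(\eps,0)$-DP on $n$ examples. Let $a\in(0,1]$, $c=e^{-\eps n}a^2/2$ and $M=\lceil1/c\rceil$. Let $r>0$, and let $\cF\subseteq\X^2$ be symmetric. Suppose that $\alg$ has expected advantage at least $a$ on $P_Z$ whenever $Z\in\X^{2M}$ is $r$-clustered around a pair in $\cF$. Then there is a map $f$ into a Hilbert space such that
\[
\|f(x)-f(y)\|^2\le\rho(x,y)\ \text{ on }\X^2,\qquad\|f(x)-f(y)\|^2\ge\kappa:=c^2r/72\ \text{ on }\cF.
\]
\end{lemma}
\begin{proof}
Let $Q$ be the output distribution of $\alg$ on one fixed input. By group privacy, every output distribution is at most $e^{\eps n}Q$. Hence $\E_{h\sim Q}\adv_Z(h)^2\ge2c$ for every $Z$ as in the statement. Let $(x,y)\in\cF$, and let $p,p'$ be finitely supported distributions on the $r$-balls around $x$ and $y$. Draw the $u_i$ from $p$ and the $v_i$ from $p'$. For fixed $h$, the advantage has variance at most $1/(2M)$. Therefore
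\begin{equation}\label{eq:sep}
\E_{h\sim Q}(\E_ph-\E_{p'}h)^2\ge c.
\end{equation}
In particular the two balls are disjoint, so $\rho>r\ge\kappa$ on $\cF$.

Fix a finite $Y\subseteq\X$. The kernels $D(x,y)=\|f(x)-f(y)\|^2$ on $Y$ form a closed convex cone. The symmetric kernels with $\kappa\one_\cF\le D\le\rho$ form a nonempty compact box. Suppose that the two sets are disjoint. Then some symmetric array $\alpha$ has $\sum\alpha D\ge0$ on the cone and $\sum\alpha D<0$ on the box, where sums run over ordered pairs. Put $w=\alpha^+$ and $\lambda=\alpha^-\one_\cF$. Maximizing over the box gives $\sum w\rho<\kappa\sum\lambda$. After scaling, $\lambda$ is a probability distribution on $\cF$, and
\begin{equation}\label{eq:dual}
\sum w\rho<\kappa,\qquad\sum\lambda D\le\sum wD\quad\text{for all $D$ in the cone.}
\end{equation}

Let $\nu$ be the average of the marginal of $\lambda$ and the uniform distribution on $Y$. Consider the continuous-time Markov chain with jump rates $w(x,y)/\nu(x)$, and let $T_t$ be its semigroup. The chain is reversible with respect to $\nu$. Since $ze^{-2tz}\le1/(2et)$ for $z\ge0$, expanding $h:Y\to\{0,1\}$ in eigenfunctions gives
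\[
\sum_{x,y}w(x,y)\big(T_th(x)-T_th(y)\big)^2\le\frac1{et}.
\]
By \eqref{eq:dual}, the same bound holds with $\lambda$ in place of $w$.

Let $\beta(x)$ be the probability that the chain started at $x$ is farther than $r$ from $x$ at time $t$. In stationarity, the expected length of the path up to time $t$ is $t\sum w\rho<t\kappa$. So $\beta$ has mean at most $t\kappa/r$ under $\nu$, and at most $2t\kappa/r$ under the marginal of $\lambda$. Let $p_x$ be the law at time $t$ of the chain started at $x$, with the mass outside the $r$-ball moved to $x$. Then $|\E_{p_x}h-T_th(x)|\le\beta(x)\le1$. Average \eqref{eq:sep} over $(x,y)\sim\lambda$ with $p=p_x$ and $p'=p_y$. For $t=3/c$ we obtain
\[
c\le3\Big(\frac1{et}+\frac{4t\kappa}r\Big)=\frac ce+\frac c2<c,
\]
a contradiction.

So a suitable kernel exists on every finite set. By compactness of $\prod_{x,y}[0,\rho(x,y)]$, there is a kernel on $\X$ that obeys both bounds and whose finite restrictions are squared Euclidean distances. By Schoenberg's criterion, which involves only finitely many points at a time, it comes from a map into a Hilbert space.
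\end{proof}

Suppose now that $\alg$ is $(\eps,0)$-DP and intrinsically consistent, and fix $R\in(0,1]$. Choose $n$ such that the excess error is at most $1/4$ on all distributions with profile $K(t)=\max\{2/t,2/R\}$. Take $a=1/2$ and the corresponding $M$. Let $r=\min\{R/4,1/M\}$ and $\cF=\{\rho\ge R\}$. If $Z$ is $r$-clustered around a pair in $\cF$, then its two classes are at least $R/2$ apart. Its support is covered by two $t$-balls when $t\ge r$, and by $2M\le2/t$ balls otherwise. So $P_Z$ has profile $K$ and $L^*=0$, and Lemma~\ref{lem:embed} gives a map $f_R$. Translate these maps so that they vanish at a common point. Then $\bigoplus_{j\ge1}2^{-j/2}f_{1/j}$ is a uniform embedding. Its image is separable, so we may take it to lie in $\ell_2$.

Finally, let $\X$ be normed, and suppose that $\cE_n(\eps,0)<1/2$ for some $n$. By Lemma~\ref{lem:clusters}, we can apply Lemma~\ref{lem:embed} with some $a>0$, with $r=r_M$, and with $\cF=\{1\le\rho\le2\}$. Translate the resulting map so that $f(0)=0$, and put $F(x)=\bigoplus_{i\ge0}f(2^{-i}x)$. Then $\|F(x)-F(y)\|^2$ is always at most $2\|x-y\|$, and it is at least $\kappa$ when $\|x-y\|\ge1$. The maps $f_R(x)=\sqrt{R/2}\,F(x/R)$ combine as above into a uniform embedding. This completes the proof of Theorem~\ref{thm:pure}. \qed

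\appendix
\section{Additional Details}\label{sec:details}

The arguments in this appendix are standard.

\paragraph{Three Voronoi rules.}
Each rule picks $m$ centers, and selects one of the $2^m$ labelings of their Voronoi cells by applying Theorem~\ref{thm:exp} to the second half of the sample. Its excess error is at most $O(\sqrt{m/n})$ plus the bound of Lemma~\ref{lem:plugin}, where $\pi(x)$ is the nearest center. We also use the fact that, among $N$ balls, those missed by $m$ independent draws have expected total mass at most $N/m$.
\begin{itemize}
\item Take the first $\lceil\sqrt n\rceil$ points of a fixed dense sequence. Then $\rho(x,\pi(x))\to0$ for every $x$. Lipschitz functions are dense in $L_1(\mu)$, so the rule is Bayes consistent. It is $(\eps,0)$-DP.
\item Take the first $\lceil\sqrt n\rceil$ sample points. Under profile $K$ we have $\Pr[\rho(x,\pi(x))>2r]\le r+K(r)/\sqrt n$. So this non-private rule is intrinsically consistent.
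\item Take a maximal subset of the first half of the sample whose pairwise distances exceed $2r$. On $\cP_{k,K}$ it has at most $Kr^{-k}$ points, and $\Pr[\rho(x,\pi(x))>4r]=O(r^{-k}/n)$. For $r=n^{-1/(k+2)}$, this non-private rule has excess error $O(r)$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Initially all $t$-balls of $\cN$ are unmarked. While some ball is unmarked, let $Y$ be such a ball, and let $C$ be the union of the unmarked balls that meet $Y$. As long as $|C|>N^{1/\ell}|Y|$, replace $Y$ by $C$ and recompute $C$. Then output $C$ and mark the balls that meet $Y$. There are fewer than $\ell$ replacements, so $C$ has radius at most $(2\ell+1)t$ and diameter at most $6\ell t$. The final sets $Y$ of different rounds are disjoint. Hence $\sum|C|\le N^{1/\ell}\sum|Y|\le N^{1+1/\ell}$.
\end{proof}

\end{document}
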